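\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Generic periodicity of extendable piecewise contractions
by nearest-point partitions.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Catsigeras, Rovella and Budelli
that a piecewise contraction with the separation property, on a ball of
dimension at least two, generically has finitely many persistent limit
cycles attracting all orbits. We assume that the branches map into the
interior of the ball and extend slightly beyond their pieces as injective
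contractions with almost the same rate. The original proof asserts such an
extension. We show by an example that the theorem is false without it.

The perturbation is explicit: each point uses the branch of its nearest
point in a suitable invariant set. This argument needs neither injectivity
nor separation. A separate topological step keeps the perturbed pieces
homeomorphic to balls.
\end{abstract}

\noindent MSC: 37B25, 37C20, 92B20.

\section{Introduction}

Consider $n\ge3$ integrate-and-fire neurons that inhibit one another,
observed just after each spike. Catsigeras, Rovella and Budelli \cite{CRB}
model the return map as a piecewise contraction of an $(n-1)$-dimensional
ball whose branches are injective and have disjoint images. This is the
\emph{separation property}. Their main result, \cite[Theorem 4.1]{CRB},
states that an open and dense set of such maps has only finitely many limit
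cycles as its limit set, and that these cycles are persistent. We work in
this abstract setting and do not revisit the network.

The proof in \cite{CRB} starts by extending the branches beyond their
pieces. It uses separation to show that the images of long compositions,
called atoms, are small and pairwise disjoint, and then displaces the
discontinuities so that they miss the atoms. Persistence comes from
comparing itineraries of atoms. In \cite{CB} the theorem is restated for
pieces that need not be balls, and density again relies on separation.
Jain and Liverani \cite{JL} dispense with separation for smooth branches and
piecewise smooth boundaries. They obtain $C^2$ density by a much longer
transversality argument. For almost-everywhere results in parametrized
families see \cite{BD,NPR,GP}.

Call a system \emph{extendable} if its branches map into the interior of
the ball and extend to neighborhoods of their pieces as injective
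contractions with almost the same rate. We prove Theorem \ref{main}:

\begin{quote}\em
Among extendable piecewise contractions with the separation property, an
open and dense set has finitely many limit cycles, which attract all orbits
and persist under all small perturbations.
\end{quote}

The metric is arbitrary, no smoothness is assumed, and the topology is that
of \cite{CRB}.

Extendability is not in the printed statement of \cite{CRB}. The extension
is asserted there, without proof, at the start of the density argument.
Interior images are required in \cite{CB}, and \cite{JL} assumes both
interior images and injective contracting extensions. Some such hypothesis
is unavoidable: Section \ref{example} gives a counterexample to the printed
statement. So what we prove is the theorem with its extension step made a
hypothesis.

The idea is as follows. Suppose that $A$ is a union of disjoint compact
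sets $A_i$, and that the $i$-th branch maps $A_i$ into $A$. Let each point
use the branch of its nearest point in $A$. Then the distance to $A$
contracts at every step, and no point of $A$ is a discontinuity. A suitable
$A$ consists of finitely many points and small balls. No atoms occur, and
the new partition is given by a formula.

Section \ref{periodic} replaces the whole argument of \cite{CRB}.
Section \ref{balls} arranges that the new pieces are balls, which the
definitions of \cite{CRB} require but its proof does not check. It is not
needed if, as in \cite{CB}, other pieces are allowed.

Two ideas come from \cite{CRB}: moving the partition while keeping the
branches, and the criterion that the attractor miss the discontinuities
(see also \cite[Theorem 3.1]{CGMU}). Our construction borrows from control
theory: rounding a contracting system to a finite net \cite{GPT}, building
a feedback from reference trajectories \cite{AB}, and steering by the
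nearest point of an invariant set \cite{KS}. We have not seen these applied
to the present problem.

\section{The space of systems.}\label{defs}

Fix $n\ge3$ and put $q=n-1$. Let $B\subset\R^n$ be homeomorphic to a closed
$q$-ball, with boundary sphere $\partial B$. Fix a metric $d$ inducing its
topology. Interiors and neighborhoods are relative to $B$.

\begin{definition}
A \emph{partition} is a cover of $B$ by nonempty compact \emph{pieces}
$B_1,\dots,B_m$ with disjoint interiors, each the closure of its interior.
Thus $\inter B_i$ meets no other piece. A \emph{piecewise contraction} $F$
of rate $\lambda\in(0,1)$ consists of a partition and $\lambda$-Lipschitz
\emph{branches} $f_i:B_i\to B$. It has the \emph{separation property} if the
branches are injective and have pairwise disjoint images.

Let $\mathcal S'$ be the space of systems with the separation property. Let
$\mathcal S\subset\mathcal S'$ consist of those whose pieces are
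homeomorphic to closed $q$-balls. This is the space of \cite{CRB}.
\end{definition}

Write $F(x)=\{f_i(x):x\in B_i\}$. An \emph{orbit} is a sequence with
$x_{k+1}\in F(x_k)$. The discontinuity set and the attractor are the compact
sets
\[
S(F)=\bigcup_{i\ne j}B_i\cap B_j,\qquad K(F)=\bigcap_{k\ge0}F^k(B).
\]
We call $F$ \emph{clear} if $K(F)\cap S(F)=\emptyset$.

\begin{definition}
A system $G=(g_i:C_i\to B)_{i\le m}$ is an
\emph{$\epsilon$-perturbation} of $F$ if the rates differ by less than
$\epsilon$ and, for each $i$, the Hausdorff distance from $C_i$ to $B_i$ is
less than $\epsilon$ and $d(g_i(x),f_i(x))<\epsilon$ on $B_i\cap C_i$.

$F$ is \emph{finally periodic} if the limit points of its orbits form
finitely many periodic orbits, its \emph{limit cycles}. These are
\emph{persistent} if, for each $r>0$, all sufficiently small perturbations
are finally periodic, with limit cycles that correspond bijectively to those
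of $F$, have the same periods, and are within Hausdorff distance $r$ of them.
\end{definition}

\begin{definition}
$F\in\mathcal S'$ is \emph{extendable} if $F(B)\cap\partial B=\emptyset$
and, for every $\lambda'\in(\lambda,1)$, each $f_i$ extends to an injective
$\lambda'$-Lipschitz map from a neighborhood of $B_i$ into $B$.
\end{definition}

\begin{remark}\label{near}
(a) \emph{If compact sets $C_i$ cover $B$ and each lies in a small enough
neighborhood of $B_i$, then $C_i$ is nonempty and Hausdorff-close to $B_i$.}
Indeed, any given point of $\inter B_i$ then lies in no $C_j$ with $j\neq i$,
hence lies in $C_i$. Apply this to a fine finite net in $\inter B_i$.

(b) \emph{If $G_k\to F$, $x_k\to x$, $y_k\to y$ and $y_k\in G_k(x_k)$, then
$y\in F(x)$.} We may assume that $y_k$ always comes from the $i$-th branch,
so that $x\in B_i$. Each $z\in\inter B_i$ lies in the $i$-th piece of $G_k$
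for large $k$, whence $d(y,f_i(z))\le d(x,z)$. Now let $z\to x$.
\end{remark}

\section{The generic periodic behavior.}\label{periodic}

\begin{theorem}\label{main}
In each of the spaces $\mathcal S$ and $\mathcal S'$:
\begin{enumerate}
\item the clear systems form an open set, and they are finally periodic with
persistent limit cycles;
\item every extendable system is a limit of extendable clear systems.
\end{enumerate}
\end{theorem}

We use two lemmas. Neither assumes injectivity or separation.

\begin{lemma}\label{open}
Let $F$ be a clear piecewise contraction. Then $F$ is finally periodic, its
limit cycles make up $K(F)$ and are persistent, and all small perturbations
of $F$ are clear.

Moreover, if $D$ is the closed $r$-neighborhood of $K(F)$ with $r$ small,
there is $T\geq1$ such that all sufficiently small perturbations $G$ satisfy
$G^T(B)\subset D$ and $G(D)\subset D$.
\end{lemma}

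\begin{proof}
Put $K=K(F)$. By compactness $F(K)=K$. The compact sets $K\cap B_i$ are
disjoint, so every sufficiently small subset of $K$ lies in just one piece.
Cover $K$ by $N$ such subsets, of diameter at most $s$. Their images are $N$
subsets of $K$, of diameter at most $\lambda s$, that again cover $K$.
Iterating, we see that $K$ has at most $N$ points. Hence $F$ permutes $K$.

Take $r$ so small that the closed balls $D_z$ of radius $r$ about the points
$z\in K$ are disjoint and each meets only one piece. Take $T$ such that
$F^T(B)$ lies in the open $r$-neighborhood of $K$. Let $G$ be an
$\epsilon$-perturbation with $\epsilon\le(1-\lambda)r$ small. By
Remark \ref{near}(b), $G^T(B)\subset D$. Each $D_z$ meets only one piece of
$G$, with the same index as for $F$. Since $\lambda r+\epsilon\le r$,
\[
G(D_z)\subset D_{F(z)}.
\]
If $z$ has period $p$, then $G^p$ contracts $D_z$ into itself. Its fixed
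point has period exactly $p$, because the balls are disjoint. So each cycle
of $F$ in $K$ yields one cycle of $G$, with the same period and within
distance $r$. These cycles attract $D$ uniformly. Therefore they attract all
orbits and make up $K(G)$, which misses $S(G)$. This includes the case $G=F$.
\end{proof}

\begin{lemma}\label{inv}
Let $(B_i)$ be a partition and $\lambda<1$. Let $f_i$ be a
$\lambda$-Lipschitz map from the closed $2\delta$-neighborhood of $B_i$ into
$B$. Then there are disjoint compact sets $A_1,\dots,A_m$, possibly empty,
whose union $A$ is $\delta$-dense in $B$, such that $A_i$ lies within
$2\delta$ of $B_i$ and $f_i(A_i)\subset A$.
\end{lemma}

\begin{proof}
Take a finite $(1-\lambda)\delta$-dense set $N\subset B$. For $a\in N$ choose
an index $i(a)$ with $a\in B_{i(a)}$, and a point $\sigma(a)\in N$ within
$(1-\lambda)\delta$ of $f_{i(a)}(a)$. From each $a\in N$ start the sequence
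\[
x_0=a,\qquad x_{k+1}=f_{i(\sigma^ka)}(x_k).
\]
By induction $d(x_k,\sigma^ka)\le\delta$, since
$\lambda\delta+(1-\lambda)\delta=\delta$. So the sequence is well defined,
and it applies $f_i$ only within $\delta$ of $B_i$.

The sequence $\sigma^ka$ is eventually periodic, say with period $p$. From
then on $x_k$ and $x_{k+p}$ are moved by the same branch, so their distance
decreases geometrically. Hence $(x_k)$ converges to a cycle. Let $P$ be the
finite union of these cycles over $a\in N$. For each $y\in P$ we can choose an
index $i$ with $d(y,B_i)\le\delta$ and $f_i(y)\in P$.

Surround the points of $P$ by disjoint closed balls of a common radius
$\rho\le\delta$, and label each ball with the index of its center. The branch
so named maps the ball into one of the balls. Only finitely many terms of our
sequences lie outside the balls. Label each such point with the index of a
branch that one of the sequences applies to it. Let $A_i$ be the union of the
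balls and points labeled $i$. Then $A$ contains all the sequences, and in
particular $N$, and the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 is Lemma \ref{open}. Let $F$ be extendable and $\epsilon>0$. Extend
its branches with a rate $\lambda'<\min\{1,\lambda+\epsilon\}$, keeping the
names $f_i$. Choose small compact neighborhoods $U_i$ of the $B_i$, interior
to the domains of the extensions, such that the sets $f_i(U_i)$ are disjoint
and miss $\partial B$. By Remark \ref{near}(a), if the $U_i$ are small enough,
every partition $\mathcal C=(C_i)$ with $C_i\subset U_i$ gives an extendable
$\epsilon$-perturbation
\[
F_{\mathcal C}=(f_i|_{C_i})\in\mathcal S'.
\]
It remains to choose $\mathcal C$.

Take any $\delta>0$ such that each $U_i$ contains the
$4\delta$-neighborhood of $B_i$. Apply Lemma \ref{inv} and put
\[
V_i=\{x\in B:\ d(x,A_i)=d(x,A)\},
\]
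where $d(x,\emptyset)=\infty$. These compact sets cover $B$, and $V_i$ lies
within $3\delta$ of $B_i$. To break ties, let $C_i\subset V_i$ be the closure
of the interior of $V_i\setminus\bigcup_{j<i}V_j$. These differences are
disjoint, cover $B$, and have nowhere dense frontiers. So the $C_i$ cover
$B$ and form a partition.

If $x\in C_i$ and $a\in A_i$ is a nearest point to $x$, then
\[
d(f_i(x),A)\le d(f_i(x),f_i(a))\le\lambda'\,d(x,a)=\lambda'\,d(x,A).
\]
Hence $K(F_{\mathcal C})\subset A$. A point of $A_i$ lies in no $V_j$ with
$j\ne i$, so $A$ misses $S(F_{\mathcal C})$. Thus $F_{\mathcal C}$ is clear.

This proves part 2 in $\mathcal S'$. For $\mathcal S$,
Proposition \ref{homeo} below replaces $\mathcal C$ by the image of $(B_i)$
under a homeomorphism of $B$.
\end{proof}

\begin{remark}\label{convex}
Suppose that $B$ is convex and $d$ is Euclidean.

(a) A Lipschitz map from a subset of a Euclidean space into a Euclidean space
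extends to the whole space with the same constant \cite{Ki}. Composing with
the nearest-point projection onto $B$, we extend any branch to $B$, though
perhaps not injectively. The proof above used injectivity and separation only
to pass them on to $F_{\mathcal C}$. So clear systems are open and dense among
\emph{all} piecewise contractions of $B$ on arbitrary partitions, with no
extension hypothesis.

(b) Every $F\in\mathcal S$ with convex pieces is a limit of clear systems in
$\mathcal S$. Indeed, let $H$ and $H_i$ be homotheties of ratio slightly less
than $1$, centered in the relative interiors of the convex sets $B$ and $B_i$.
The branches $H\circ f_i\circ H_i$ form an extendable system near $F$.
\end{remark}

\section{Keeping the pieces homeomorphic to balls.}\label{balls}

We keep the notation of the proof of Theorem \ref{main}.

\begin{proposition}\label{homeo}
There is a homeomorphism $h$ of $B$ such that $h(B_i)\subset U_i$ for all $i$
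and the system on the partition $(h(B_i))$ is clear.
\end{proposition}

We shall make $(h(B_i))$ agree with a clear partition outside a thin set that
orbits seldom visit. Identify $B$ topologically with $[0,1]^q$. By
compactness, smallness in these coordinates and smallness for $d$ are
equivalent.

A \emph{cell} is an embedded closed $q$-cube, and its \emph{inside} is the
image of the open cube. If an open set meets the inside of a cell, a radial
homeomorphism supported in the cell stretches it over any prescribed compact
subset of the inside. We call this a \emph{push}.

A \emph{path} is a sequence $x_0,\dots,x_L$ in which each step has the form
$x_{t+1}=f_i(x_t)$ with $x_t\in U_i$. Let $\Pi$ be the set of points that
return to themselves along a path. By contraction, each word of indices
contributes at most one point. So $\Pi$ is countable, and it misses
$\partial B$.

The next lemma is a general position argument of a familiar kind; compare
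\cite{Li} and \cite[Section 4.4]{JL}.

\begin{lemma}\label{position}
Let $\Gamma\subset B\setminus\Pi$ be compact and nowhere dense, and let
$L\ge1$. There are homeomorphisms $h$ arbitrarily near the identity such that
every path $x_0,\dots,x_L$ has $x_t\in h(\Gamma)$ for at most $q$ times
$t\geq1$.
\end{lemma}

\begin{proof}
Finitely many points return to themselves within $L$ steps. They have an open
neighborhood $O$ that misses $h(\Gamma)$ for all $h$ near the identity.

Fix a word of length $L$ and times $1\le t_0<\dots<t_q\le L$. Along paths
with this word, $x_{t_j}=\varphi_j(x_{t_0})$, where $\varphi_j$ is a
composition of branches and hence injective. Consider those paths for which
all the $x_{t_j}$ lie outside $O$. On each of them these $q+1$ points are
distinct, and the points $x_{t_0}$ form a compact subset of
$B\setminus\partial B$. Cover it by finitely many closed cubes
$Q\subset B\setminus\partial B$, each with a neighborhood on which the
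$\varphi_j$ are defined and have disjoint images. It suffices to obtain, for
each of the finitely many choices of word, times and $Q$,
\begin{equation}\label{empty}
Q\cap\bigcap_{j=0}^q\varphi_j^{-1}(h(\Gamma))=\emptyset .
\end{equation}
This condition survives small changes of $h$. So we may treat the choices one
at a time, provided each needs only an arbitrarily small move.

Take a cubical lattice of small side $s$, and its $q+1$ translates by
$\frac{js}{q+1}(1,\dots,1)$, $0\le j\le q$. Each coordinate of a point puts it
on a wall of at most one lattice. So every point is inside a cube of some
lattice. Hence $Q$ is covered by compact sets $Y_R$, one inside each lattice
cube $R$ that meets $Q$. For $R$ in the $j$-th lattice, push the complement of
the current image of $\Gamma$ over $\varphi_j(Y_R)$, within the cell
$\varphi_j(R)$. These cells are small and have disjoint insides, so the pushes
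combine into a small homeomorphism. It achieves \eqref{empty}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{homeo}]
Start with the clear system $F_{\mathcal C}$, for a small $\delta$. Cut $B$
into small boxes $R$ by coordinate hyperplanes that miss $\Pi$. Let $\Gamma$
be the union of the boundaries of the boxes. Give each box the index $i(R)$ of
a piece of $\mathcal C$ that it meets. Grouping the boxes by index gives a
partition near $\mathcal C$, whose system $G_1$ is clear by Lemma \ref{open}.
Since $K(G_1)\subset\Pi$, that lemma provides $D$ and $T$ for $G_1$ with
$D\cap\Gamma=\emptyset$.

Move the boxes by a small homeomorphism from Lemma \ref{position}, with
$L=(q+1)T$, keeping the names $R$ and $\Gamma$. The system $G_2$ on the moved
partition satisfies $G_2^T(B)\subset D$ and $G_2(D)\subset D$, and $D$ still
misses $\Gamma$. The paths of length $L$ form a compact set. So $\Gamma$ has
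an open neighborhood $O$, disjoint from $D$, such that each of these paths is
in $O$ at no more than $q$ times $t\ge1$.

We next construct $h$ with
\begin{equation}\label{colour}
R\setminus O\subset\inter h(B_{i(R)})\quad\text{for every }R.
\end{equation}
Choose $b_R$ inside $R$ and $a_R\in\inter B_{i(R)}\setminus\partial B$ at
coordinate distance less than $\eta$. Here $\eta$ is as small as we wish if
$\delta$ and the boxes are small. We may assume that no two of the chosen
points share a coordinate value. Move all the $a_R$ to the $b_R$, one
coordinate at a time (compare \cite{NS}). As $q\ge2$, at each stage they travel
along disjoint parallel segments. Sliding in thin disjoint tubes realizes
each stage by a homeomorphism that moves points less than $2\eta$. Now the
image of $\inter B_{i(R)}$ meets the inside of $R$, and a push in each $R$
gives \eqref{colour}. The resulting $h$ moves points at most $2q\eta$ plus the
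largest diameter of a cell $R$. So $h(B_i)\subset U_i$.

Let $G$ be the system on $(h(B_i))$. By \eqref{colour}, $S(G)\subset O$ and
$G=G_2$ outside $O$. Split the terms $x_1,\dots,x_L$ of a $G$-orbit into $q+1$
blocks of length $T$. One block avoids $O$. The orbit therefore follows $G_2$
for $T$ steps, enters $D$ by time $L+1$, and stays there. Thus
$K(G)\subset D$, which misses $S(G)$.
\end{proof}

\section{The extension hypothesis cannot be omitted.}\label{example}

This section is not used in the proof of Theorem \ref{main}.

\begin{proposition}
For every $n\ge3$ there are a topological $(n-1)$-ball $B\subset\R^n$, with
the Euclidean metric, and a system $F\in\mathcal S$ with
$F(B)\cap\partial B=\emptyset$, such that $F$ has no periodic orbit and all
small perturbations of $F$ in $\mathcal S$ have the same pieces and branches
as $F$. In particular, finally periodic systems are not dense in $\mathcal S$.
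\end{proposition}

\begin{proof}
\emph{A system without periodic orbits.} We use a contracted rotation
\cite{LN}. Fix an irrational $\theta\in(0,1)$. Let $\psi(t)$ be the sum of
$2^{-k}$ over the $k\ge1$ for which $k\theta$ has fractional part less than
$t$, and put $c=\psi(1-\theta)$. Shifting $k$ gives
\begin{align*}
\psi(t+\theta)&=1+\tfrac12(\psi(t)-c)&&(0<t\le1-\theta),\\
\psi(t+\theta-1)&=\tfrac12(\psi(t)-c)&&(1-\theta\le t\le1).
\end{align*}
So the continuous monotone left inverse of $\psi$ semiconjugates the maps
$s\mapsto1+\frac12(s-c)$ on $[0,c]$ and $s\mapsto\frac12(s-c)$ on $[c,1]$ to
the rotation by $\theta$ modulo $1$.

Cut $X=[-\frac14,\frac54]\times[-1,1]^{q-1}$ into $X_1=\{s\le c\}$ and
$X_2=\{s\ge c\}$, and put
\[
\phi_1(s,z)=\bigl(1+\tfrac12(s-c),\tfrac12z\bigr),\qquad
\phi_2(s,z)=\bigl(\tfrac12(s-c),\tfrac12z\bigr).
\]
The images $\phi_i(X_i)$ are disjoint, miss $\partial X$, and have first
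coordinate in $[0,1]$. So this system $\phi$ has no periodic orbit. Let
$\Omega=X\setminus(\partial X\cup\phi(X))$.

\emph{A rigid graph.} Let $\mathcal U$ be the Banach space of continuous
$u:X\to\R$ with $u\circ\phi_i=u/2$ on $X_i$. Fix disjoint rational closed cubes
$J,J'\subset\Omega$ and an integer $M$. Consider the set of $u\in\mathcal U$
for which some $M$-Lipschitz image of the graph over $J$ contains the graph
over $J'$. It is closed, since a Hausdorff limit of graphs of $M$-Lipschitz
maps is again such a graph.

It also has empty interior. On $J\cup J'$, add to $u$ a small $v$ so that
$u+v$ is piecewise linear, and its graph has more than $M^q$ times as much
$q$-dimensional area over $J'$ as over $J$. To extend $v$ to a small element
of $\mathcal U$, use Tietze's theorem without increasing norms. Let $v_0$
equal $v$ on $J\cup J'$ and $0$ on $\phi(X)$. Let $v_{k+1}$ equal $0$ on
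$J\cup J'$ and $\frac12v_k\circ\phi^{-1}$ on $\phi(X)$. Then
$\sum v_k\in\mathcal U$ extends $v$ and has norm at most $2\|v\|$.

By Baire's theorem some $u$ lies in none of these countably many sets. Let $B$
be its graph, and identify $B$ topologically with $X$. The $\phi_i$ lift to
similarities $f_i$ of ratio $\frac12$, which define $F\in\mathcal S$. By the
choice of $u$:
\begin{quote}
$(*)$ An open map between open subsets of $\Omega$ that is Lipschitz for the
metric of $B$ fixes every point of its domain.
\end{quote}

\emph{There are no other perturbations.} Put $E=F^{-1}$ and $K=K(F)$. The
domain $F^k(B)$ of $E^k$ is a finite disjoint union of boxes, possibly
degenerate, on each of which $E^k$ is a similarity of ratio $2^k$. In
particular $K$ is totally disconnected. Let $W$ be the open dense set obtained
by removing $K$, $\partial X$ and the frontiers of all the $F^k(B)$. For
$x\in W$ let $\tau(x)\in\Omega$ be the last defined point of
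$x,Ex,E^2x,\dots$. Locally, $\tau$ is a bi-Lipschitz homeomorphism between
open sets.

Let $g:C\to B$ be the $i$-th branch of a small perturbation in $\mathcal S$,
and let $C^\circ$ be the ball $C$ without its boundary sphere. By invariance of
domain, $g$ is open on $C^\circ$. So $W'=C^\circ\cap W\cap g^{-1}(W)$ is open
and dense in $C^\circ$. By $(*)$, $\tau\circ g=\tau$ on $W'$. Hence each
$x\in W'$ satisfies
\begin{equation}\label{grand}
E^l(g(x))=E^k(x)\quad\text{for some }k,l\ge0.
\end{equation}
The set $Y=C^\circ\setminus(K\cup g^{-1}K)$ is dense in $C$. It is connected,
because a zero-dimensional set cannot disconnect a connected open subset of
$\R^q$ when $q\geq2$ \cite[Chapter IV]{HW}. Consider its closed subset
\[
Y_0=\{y\in Y\cap B_i:\ g(y)=f_i(y)\}.
\]

$Y_0$ is nonempty. Fix $a\in\Omega\cap\inter B_i$. For a small perturbation,
$a\in C^\circ$ and $g(a)$ lies in the open set
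$f_i(\Omega\cap\inter B_i)\subset W$, where $\tau=f_i^{-1}$. So
$\tau(g(a))=a$ gives $g(a)=f_i(a)$.

$Y_0$ is open in $Y$. Let $y\in Y_0$ and let $x_j\to y$ with $x_j\in W'$. Since
$y,g(y)\notin K$, the exponents in \eqref{grand} are bounded. Along a
subsequence on which they are constant, we obtain
$E^l(g(y))=E^k(y)=E^{k+1}(g(y))$. There are no periodic points, so $l=k+1$. As
$E^k$ is locally injective, $E(g(x_j))=x_j$ for large $j$. Since $g(x_j)$ is
near $f_i(B_i)$, this means that $x_j\in Y_0$. Thus $Y_0$ contains all points
of $W'$ near $y$, and hence a neighborhood of $y$.

Therefore $Y_0=Y$, so $C\subset B_i$ and $g=f_i$ on $C$. The two perturbed
pieces cover $B$, so they are $B_1$ and $B_2$.
\end{proof}

\section{Open questions.}

The ball in Section \ref{example} is a rough graph. If $B$ is convex and $d$ is
Euclidean, are clear systems dense in all of $\mathcal S$?
Remark \ref{convex} covers systems with convex pieces, and also the larger
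space in which branches need not be injective nor pieces be balls. We do not
know the answer for injective branches on arbitrary topological balls.

The condition $F(B)\cap\partial B=\emptyset$ was needed only in
Section \ref{balls}. We do not know whether it can be removed there.

\section{Conclusions}

For extendable systems, generic periodicity rests on two elementary facts.
Rounding to a finite net produces an almost dense invariant set, and the
nearest-point partition turns the distance to that set into a Lyapunov
function. The separation property plays no part in either. The extension of
the branches, on the other hand, is a real hypothesis.

\end{document}
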